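# The Query Cost of Robust Implicit Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Florence et al. showed that a discontinuous policy can be represented as the argmin of a Lipschitz energy, and that this representation tolerates uniform errors in the energy. We determine how far the cost of inference can be reduced by choosing a better energy. Suppose the energy is 1-Lipschitz in the observation, may be perturbed adversarially by up to $\eta$, and is the optimizer's only access to the observation. The output must lie within $\epsilon\ge2\eta$ of the policy's graph, and $N$ is the number of actions at resolution $\epsilon$. For fixed $\eta/\epsilon$, the worst-case cost over policies, observation dimensions and norms is $N^{1/\lfloor\epsilon/(2\eta)\rfloor+o(1)}$ energy queries. At the original tolerance $\eta=\epsilon/2$, exhaustive search therefore has the optimal worst-case exponent. For Euclidean observations, the exponent is at least $0.853$ at that tolerance and is asymptotic to $\sqrt2\,\eta/\epsilon$ as $\eta/\epsilon\to0$. For small fixed $\epsilon$, the cost can be exponential in the action dimension even when the observation dimension is only linear in it. The lower bounds also allow gradient queries.

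## 1 Introduction

Implicit Behavioral Cloning (IBC) [1] represents a policy by an energy $g$ and chooses actions by solving
$$\hat y=\arg\min_y\ g(x,y).$$
Two theorems support this choice. First, every set-valued policy with a closed graph is the argmin of a 1-Lipschitz energy, namely the distance to its graph. Second, changing that energy by at most $\epsilon/2$ keeps every minimizer within $\epsilon$ of the graph. The construction thus combines a small Lipschitz constant with a large tolerance for error.

The authors note that the minimization may be hard. However, many energies have the same argmin, and the distance function is only one of them. Could another be equally robust and also easy to search?

We show that in general it cannot, and we find the trade-off. The main hard policy is elementary: *return the position of the brightest pixel*. It is an idealized form of the coordinate regression task in [1, Sec. 3]. For this one policy, **every** Lipschitz energy has a small perturbation on which **every** optimizer is slow. Conversely, every policy has an energy that keeps both guarantees of [1] and attains the optimal worst-case exponent.

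**Paper Organization.** We define the query model (Sec. 2), explain the mechanisms behind the trade-off (Sec. 3), and state the results (Sec. 4). Related work (Sec. 5) and conclusions (Sec. 6) follow. The Appendix contains the proofs and limitations.

## 2 Background: Energies, Errors and Queries

**Targets.** Observations lie in $\mathbb R^m$ with a norm $\|\cdot\|$. A *target* is a map $F$ from $\mathbb R^m$ to nonempty subsets of $[0,1]^n$ whose graph $\mathcal G_F$ is closed. Put
$$d(x,y)=\min_{(x',y')\in\mathcal G_F}\max\{\|x-x'\|,\ \|y-y'\|_\infty\}.$$
An action $y$ is *$\epsilon$-accurate* at $x$ if $d(x,y)\le\epsilon$. For Euclidean observations, the Euclidean graph distance is at least $d$, so our lower bounds also hold for that distance. Throughout,
$$0<\epsilon<\tfrac12,\qquad \tau=\eta/\epsilon\in(0,\tfrac12],\qquad b=\lceil1/(2\epsilon)\rceil,\qquad N=b^n.$$
The action cube splits into $N$ closed cells of side $1/b\le2\epsilon$. It also contains the grid $\Lambda=\{0,\frac1{b-1},\dots,1\}^n$, whose $N$ points are more than $2\epsilon$ apart in $\ell_\infty$.

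**Energies.** An *energy* is a continuous function $g:\mathbb R^m\times\mathbb R^n\to\mathbb R$ that is 1-Lipschitz in $x$. An *$\eta$-approximation* of $g$ is a continuous $\tilde g$ with $\sup|\tilde g-g|\le\eta$. Only the ratio of error to Lipschitz constant matters. The proof of [1, Thm. 2] uses constant 2 and error $\epsilon$, which corresponds to $\tau=1/2$.

**Optimizers.** An *optimizer* is a possibly randomized algorithm that knows $F$ and $g$, but neither $x$ nor $\tilde g$. It adaptively queries $\tilde g(x,\cdot)$ at up to $Q\ge1$ points and outputs an action. Upper bounds use function values only. Lower bounds allow any *local* query, whose answer depends only on $\tilde g(x,\cdot)$ in an arbitrarily small neighborhood of the queried point. This covers the derivative-free and Langevin procedures of [1]. The lower bounds also cover its autoregressive procedure (see the remark after Lemma 5).

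Let $Q(F)$ be the least $Q$ for which some energy and optimizer return an $\epsilon$-accurate action with probability at least $2/3$, for every $x$ and every $\eta$-approximation. Let $Q_{\rm any}$ be the supremum of $Q(F)$ over all $m$, norms and targets. Let $Q_{\rm euc}$ be the same supremum for the Euclidean norm.

We call $F$ *$(Q,\alpha)$-hard* if there is a compactly supported distribution $\pi$ with the following property. Every energy has an $\eta$-approximation, itself an energy, on which every optimizer making $Q$ local queries is $\epsilon$-accurate with probability at most $\alpha$ for $x\sim\pi$. If $\alpha<2/3$, this implies $Q(F)>Q$.

## 3 Intuition: Why Robustness Costs Queries

**Concentration hides the observation.** Under a suitable distribution, any Lipschitz function of $x$ is almost always within $\eta$ of a constant. Apply this to $g(\cdot,y)$ for each $y$. A perturbation of size $\eta$ can then make the landscape independent of the observation, except at rare places that the optimizer must find.

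**Exponential pixels have a distant maximum.** Take $N$ independent exponential pixel values of scale $\sigma$. A Lipschitz function fluctuates by $O(\sigma\log Q)$ outside an event of probability $1/Q$. The brightest pixel exceeds a typical one by about $\sigma\log N$. This suggests $\log Q\gtrsim\tau\log N$. To get the exact exponent, we reshape the pixel distribution into a staircase and use the fact that its large deviations point upward.

**Coarse-to-fine search spends the error budget.** A search with $k$ levels costs about $kN^{1/k}$ queries and can lose $2\eta$ per level. Euclidean geometry permits a better search, based on comparisons among several candidates at once, which asymptotically loses only $\sqrt2\,\eta$ per level.

## 4 Main Results: Tolerance vs. Inference Cost

For $x\in\mathbb R^\Lambda$, define the brightest-pixel target
$$F_{\rm pix}(x)=\{j\in\Lambda:\ x_j=\max_i x_i\}.$$
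Here $m=N$. Write $\{K\}=K-\lfloor K\rfloor$.

**Theorem 1.** *Fix $\tau\in(0,\frac12]$ and $p\in[2,\infty)$, and give observations the $\ell_p$ norm. Put*
$$K_p=2^{1/p-1}/\tau,\qquad \kappa_p=\lfloor K_p\rfloor+\{K_p\}^p.$$
*For every $0<\rho<1/\kappa_p$ and $\alpha>0$, the target $F_{\rm pix}$ is $(N^\rho,\alpha)$-hard for all sufficiently large $N$.*

At $\tau=1/2$, the exponent $1/\kappa_p$ equals $(2+\sqrt2)/4>0.853$ for $p=2$, and exceeds $0.998$ for $p=4$.

Hardness does not require an observation as large as the action set. For $x\in\mathbb R^{n\times b}$, let $F_{\rm row}(x)\subseteq\Lambda$ consist of the actions whose $l$-th coordinate is the position of a largest entry in row $l$, for every $l$.

**Theorem 2.** *Fix $\tau\in(0,\frac12]$, $0<\rho<2\tau^2$ and $\alpha>0$. There is $b_0$ such that, for all $b\ge b_0$ and all $n\ge1$, the target $F_{\rm row}$ on Euclidean $\mathbb R^{nb}$ is $(N^\rho,\alpha)$-hard.*

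At the tolerance of [1] and a small fixed $\epsilon$, this gives a lower bound of $b^{0.49n}$ queries with $m=O(n)$.

**Theorem 3.** *Let $F$ be a target and $k\ge1$ an integer. In each case below, there is a jointly 1-Lipschitz energy $g$ with $\arg\min_y g(x,y)=F(x)$, such that every minimizer of every $\eta$-approximation is $2\eta$-accurate. Moreover:*

*(a) For any norm, if $2k\tau\le1$, a deterministic optimizer is always $\epsilon$-accurate using at most $k\lceil N^{1/k}\rceil$ queries.*

*(b) For the Euclidean norm, if $k+\frac12\ln k+2\le1/(\sqrt2\,\tau)$, a randomized optimizer is $\epsilon$-accurate with probability at least $2/3$ using $O_k(N^{1/k}\ln^kN)$ queries.*

**Corollary 4.** *In (a) and (b), $\tau$ is fixed and $N\to\infty$.*

*(a) $Q_{\rm any}=N^{1/\lfloor1/(2\tau)\rfloor+o(1)}$.*

*(b) If $K=1/(\sqrt2\,\tau)\ge4$, then*
$$N^{1/K-o(1)}\ \le\ Q_{\rm euc}\ \le\ N^{1/(K-\frac12\ln K-3)+o(1)}.$$

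*(c) Let $N$ exceed an absolute constant, and let $\ln^2N\le Q\le N$. If $\tau\le\frac{\ln Q}{8\ln N}$, then $Q_{\rm any}\le Q$. If $Q_{\rm euc}\le Q$, then $\tau\le\frac{16\ln Q}{\ln N}$.*

By (c), at fixed $\epsilon$ and with a budget of $n^a$ queries for fixed $a>2$, the largest tolerance that works for all targets has order $(\log n)/n$. The dimension-free tolerance of [1] is therefore incompatible with a polynomial query guarantee for all targets.

| $\eta/\epsilon$ | Worst norm (exact) | Euclidean | Euclidean, $m=nb$, $b\to\infty$ |
|---|---|---|---|
| $1/2$ | $1$ | $[0.853,\ 1]$ | $\ge0.5$ |
| $1/4$ | $0.5$ | $[0.372,\ 0.5]$ | $\ge0.125$ |
| $1/100$ | $0.02$ | $[0.0141,\ 0.0152]$ | $\ge0.0002$ |

*Table 1. Exponent of $N$ in the worst-case cost of inference with the best energy.*

## 5 Related Work

**Implicit Approximation.** Marx et al. [2] approximate discontinuous functions by polynomial argmins. Florence et al. [1] give the Lipschitz representation and graph-distance guarantee studied here. Bianchini et al. [3] relate graph distance to generalization bounds for implicit losses. These works do not bound inference cost over all representations of a target, and we know of no earlier result that does.

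**Optimization with Inexact Oracles.** Exponential lower bounds for Lipschitz minimization are classical [4]. There are also lower bounds for uniformly perturbed convex objectives [5, 6] and smooth nonconvex objectives [7]. In these results the adversary chooses the objective. Here the designer chooses it, knowing the target. We borrow from this literature, and from statistical query lower bounds [8], the idea of replacing concentrated answers with uninformative ones.

**Noisy Nonlinear Measurements.** The closest model is that of Krieg, Novak, Plaskota and Ullrich [9]. Their Theorem 7 treats adaptive Lipschitz measurements with bounded noise. Its upper bound uses bisection and accumulates noise linearly in the number of steps. Its lower bound has no such accumulation, and they leave the sharpness of the upper bound open. Theorem 3(a) is a multiway version of their bisection, and Theorem 1 shows that accumulation is unavoidable for graph-distance inference. Their error is measured in the output space, so we do not settle their question as posed. Gao and Gao [10] obtain sharp rates for noisy continuous measurements without a Lipschitz constraint.

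**Selection.** Steinke [11] and Leeman and Manurangsi [12] use tree search for private selection with Gaussian noise. The latter point to geometrically growing numbers of near-optimal candidates as an intuitive worst case, and our hard instances have a similar profile. The pivot procedure in Theorem 3(b) adapts the standard construction of small dominating sets in tournaments. See [13] for selection with adversarially imprecise comparisons.

**Concentration.** Two-level concentration for exponential measures is due to Talagrand [14]. Lemma 6 follows the proof of Bobkov and Ledoux [15], keeping only a one-sided derivative bound. Lemma 7 is the resulting one-sided form of Talagrand's inequality.

## 6 Conclusion

When the observation is accessed only through a Lipschitz energy, the robustness guarantee of [1] cannot in general be combined with cheap inference. We found the exact query exponent in the worst case over norms, and its leading constant for Euclidean observations as $\eta/\epsilon\to0$. The exact Euclidean exponent at fixed $\eta/\epsilon$ remains open, as does the optimal exponent when $m$ is polynomial in $n$.

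# Appendix

## A Proofs

### A.1 Definitions

Let $\mu$ be the law on $\mathbb R_+^m$ of a vector $Z$ of independent mean-one exponential variables. Write $\operatorname{Ent}(G)=\mathbb E[G\ln G]-\mathbb EG\,\ln\mathbb EG$. Let $W_j=\{x:x_j=\max_i x_i\}$ be the cone on which coordinate $j$ is largest. The distance to the empty set is $+\infty$.

### A.2 Lower Bounds

**Lemma 5.** *Let $\pi$ be compactly supported and $q>0$. Suppose that*

*(i) any two closed sets of $\pi$-measure at least $q$ are at distance less than $2\eta$;*

*(ii) $\pi\{x:d(x,y)\le\epsilon\}\le\alpha$ for every $y$.*

*Then $F$ is $(Q,\alpha+2qQ)$-hard for every $Q\ge1$.*

*Proof.* We may assume $q<1/2$. Given an energy $g$, define
$$g_-(y)=\inf\{a:\pi(g(\cdot,y)\le a)\ge q\},\qquad g_+(y)=\sup\{a:\pi(g(\cdot,y)\ge a)\ge q\},$$
and put $g_0=(g_-+g_+)/2$. Replacing $y$ by $y'$ changes each quantile by at most $\sup_{x\in\operatorname{supp}\pi}|g(x,y)-g(x,y')|$. Hence $g_0$ is continuous.

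The closed sets $\{g(\cdot,y)\le g_-(y)\}$ and $\{g(\cdot,y)\ge g_+(y)\}$ each have measure at least $q$. By (i) and the Lipschitz condition, $g_+(y)-g_-(y)<2\eta$. The corresponding sets with strict inequalities each have measure at most $q$. Therefore
$$\pi\{x:|g(x,y)-g_0(y)|\ge\eta\}\le2q\qquad\text{for every }y.\tag{1}$$
Define
$$\tilde g(x,y)=\min\big\{\max\{g_0(y),\,g(x,y)-\eta\},\ g(x,y)+\eta\big\}.$$
This is an energy and an $\eta$-approximation of $g$. If $|g(x,y)-g_0(y)|<\eta$, then $\tilde g(x,\cdot)=g_0$ in a neighborhood of $y$.

Fix the optimizer's random choices and run it on $g_0$. Its queries and output do not depend on $x$. By (1), the run on $\tilde g(x,\cdot)$ is identical except for a set of observations of measure at most $2qQ$. By (ii), the fixed output is accurate on a set of measure at most $\alpha$. Averaging over the random choices finishes the proof. ∎

*Remark.* The same proof works when the query variable ranges over any metric space. Taking a disjoint union covers a family of energies, such as the autoregressive energies $E^j(x,y^{:j})$ of [1], provided each is 1-Lipschitz in $x$ and may be perturbed by $\eta$.

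**Lemma 6.** *Let $f:\mathbb R_+^m\to\mathbb R$ be bounded and $L$-Lipschitz in $\ell_2$. Suppose $\partial_if\le\theta$ almost everywhere for every $i$, where $0\le\theta<1$. Then*
$$\mathbb E_\mu e^{f-\mathbb E_\mu f}\le\exp\frac{2L^2}{1-\theta}.$$

*Proof.* First let $m=1$. We claim that $\operatorname{Ent}(e^f)\le\frac2{1-\theta}\mathbb E[f'^2e^f]$. Adding a constant to $f$ scales both sides equally, so assume $f(0)=0$.

For Lipschitz $G$, integration by parts gives $\mathbb EG=G(0)+\mathbb EG'$. Put $I=\mathbb E[f^2e^f]$ and $J=\mathbb E[f'^2e^f]$. Then
$$I=\mathbb E[(2ff'+f^2f')e^f]\le2\sqrt{IJ}+\theta I,$$
so $\sqrt I\le2\sqrt J/(1-\theta)$. Using $u\ln u\ge u-1$ with $u=\mathbb Ee^f$,
$$\operatorname{Ent}(e^f)\le\mathbb E[fe^f-e^f+1]=\mathbb E[ff'e^f]\le\sqrt{IJ}\le\frac{2J}{1-\theta}.$$

For general $m$ and $0<\lambda\le1$, tensorization of entropy now gives
$$\frac{d}{d\lambda}\,\frac{\ln\mathbb Ee^{\lambda f}}{\lambda}=\frac{\operatorname{Ent}(e^{\lambda f})}{\lambda^2\,\mathbb Ee^{\lambda f}}\le\frac{2L^2}{1-\theta}.$$
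The function being differentiated tends to $\mathbb Ef$ as $\lambda\to0$. Integrate over $(0,1]$. ∎

The next lemma reaches two rare sets from a common point by moves that are mostly upward. Both the sign of these moves and the leading constant in their size are needed for the sharp exponent.

**Lemma 7.** *Let $0<\delta<1/7$ and $t\ge1$. Let $A,A'\subseteq\mathbb R_+^m$ be Borel sets of $\mu$-measure greater than $e^{-(1-7\delta)t}$. Then there are $z,u,u'\in\mathbb R_+^m$ and $w,w'\in\mathbb R^m$ with*
$$z+u+w\in A,\qquad z+u'+w'\in A',$$
$$\|u\|_1,\|u'\|_1\le t,\qquad \|w\|_2,\|w'\|_2\le\sqrt t/\delta.$$

*Proof.* Put $M=\delta\sqrt t$ and
$$\Gamma(v)=\inf_{u\ge0}\big(\|u\|_1+M\|v-u\|_2\big).$$
This function is nonnegative and subadditive. It satisfies $\Gamma(v)\le M\|v\|_2$ for all $v$, and $\Gamma(v)\le\|v\|_1$ for $v\ge0$. Thus it is $M$-Lipschitz, and increasing one coordinate by $h$ increases it by at most $h$.

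Consider the closed set $S=\{z\in\mathbb R_+^m:\Gamma(a-z)\ge t\text{ for all }a\in A\}$. Suppose $\mu(S)\ge1/2$, and let
$$f(x)=\min\Big\{t,\ \inf_{z\in S}\Gamma(x-z)\Big\}.$$
Then $f$ is $M$-Lipschitz, $\partial_if\le1$, $f=0$ on $S$, and $f=t$ on $A$.

Apply Lemma 6 to $-f/(2M)$ with $L=\theta=1/2$. It gives $\frac12e^{\mathbb Ef/(2M)}\le e$, so $\mathbb Ef\le4M\le4\delta t$. Apply it next to $(1-\delta)f$ with $L=M$ and $\theta=1-\delta$. Markov's inequality gives
$$\mu(A)\le\exp\big(-(1-\delta)t+4\delta t+2\delta t\big)=e^{-(1-7\delta)t},$$
a contradiction.

Hence $\mu(S)<1/2$, and the same holds for the set $S'$ defined from $A'$. Choose $z\in\mathbb R_+^m$ outside both. There are $a\in A$ and $a'\in A'$ with $\Gamma(a-z)<t$ and $\Gamma(a'-z)<t$. Since $t/M=\sqrt t/\delta$, the definition of $\Gamma$ gives the required decompositions. ∎

**Lemma 8.** *Fix $p\in[1,\infty)$, a continuous nondecreasing $\varphi:\mathbb R_+\to\mathbb R$, and $0<D<\varphi(1)-\varphi(0)$. Let $X_i=\varphi(Z_i/\ln B)$ for $1\le i\le B$. Then $\Pr[\operatorname{dist}_p(X,W_j)\le D]\to0$ as $B\to\infty$, uniformly in $j$.*

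*Proof.* Choose $a\in(0,\frac12)$ with $\beta=\varphi(1-a)-\varphi(a)-D>0$. With probability at least $1-B^{-a}$, we have $X_j\le\varphi(a)$. The number of indices with $Z_i\ge(1-a)\ln B$ is binomial with mean $B^a$, so it exceeds $(D/\beta)^p$ with probability tending to one.

Suppose both events hold and $x'\in W_j$ is within $D$ of $X$. Every coordinate of $x'$ is at most $x'_j\le\varphi(a)+D$. Each of the counted coordinates has therefore moved by at least $\beta$. This gives $\|X-x'\|_p>D$, a contradiction. ∎

**Proof of Theorem 1.**

*The staircase.* Define $\psi(v)=\lfloor v\rfloor+\{v\}^{1/p}$ for $v\ge0$. It is continuous and strictly increasing, and $\psi(\kappa_p)=K_p$. We claim that
$$\psi(v+h)-\psi(v)\le h^{1/p}\qquad(0\le h\le1).\tag{2}$$
Since $\psi(v+1)=\psi(v)+1$, assume $v<1$. If $v+h\le1$, then (2) follows from subadditivity of the $p$-th root. Otherwise put $v'=v+h-1$, so that the increment is $1-(v^{1/p}-v'^{1/p})$. The intervals $[v',v]$ and $[h,1]$ have equal length, and $v'\le h$. Concavity gives $v^{1/p}-v'^{1/p}\ge1-h^{1/p}$, which proves (2).

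*The distribution.* Choose $\kappa$ with $\kappa_p<\kappa<1/\rho$. Since $2^{1-1/p}\eta K_p=\epsilon$, we can choose $s>0$, $\gamma\in(0,1)$ and $\delta\in(0,1/7)$ with
$$2^{1/p}s<2\eta,\qquad s\big(\psi(\kappa)-\gamma^{1/p}\big)>\epsilon,\qquad(1-7\delta)/\kappa>\rho.$$
The numbers $\kappa,s/\epsilon,\gamma,\delta$ depend only on $\tau,p,\rho$. Put
$$\chi(v)=\frac1\gamma\int_0^\gamma\psi(\min\{v+\xi,\kappa\})\,d\xi.$$
This function is bounded and nondecreasing, satisfies (2), and is $(1/\gamma)$-Lipschitz. Also $\chi(0)\le\gamma^{1/p}$ and $\chi(\kappa)=\psi(\kappa)$.

Set $t=(\ln N)/\kappa$ and $\Phi(z)_i=s\chi(z_i/t)$. Let $\pi$ be the law of $\Phi(Z)$. We check the two conditions of Lemma 5 for large $N$.

*Condition (i).* Let $q=2e^{-(1-7\delta)t}$. Apply Lemma 7 to the preimages under $\Phi$ of two closed sets of measure at least $q$. Put
$$U=\Phi(z+u)-\Phi(z),\qquad U'=\Phi(z+u')-\Phi(z).$$
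Since $0\le u_i\le t$, inequality (2) gives $\|U\|_p^p\le s^p\sum_iu_i/t\le s^p$, and likewise for $U'$. Both vectors are nonnegative, so
$$\|U-U'\|_p^p\le\|U\|_p^p+\|U'\|_p^p\le2s^p.$$
Because $p\ge2$,
$$\|\Phi(z+u+w)-\Phi(z+u)\|_p\le\frac s{\gamma t}\|w\|_2\le\frac s{\gamma\delta\sqrt t},$$
and likewise for the primed vectors. The two sets are therefore at distance at most $2^{1/p}s+2s/(\gamma\delta\sqrt t)$. This is less than $2\eta$ for large $N$.

*Condition (ii).* An action $y$ is within $\epsilon$ of at most one $j\in\Lambda$. It is accurate at $x$ only if such a $j$ exists and $\operatorname{dist}_p(x,W_j)\le\epsilon$. Apply Lemma 8 with $B=N$, $D=1$ and $\varphi(v)=(s/\epsilon)\chi(\kappa v)$. The probability of this event tends to zero, uniformly in $y$.

Finally, $2qN^\rho=4N^{\rho-(1-7\delta)/\kappa}\to0$. Lemma 5 completes the proof. ∎

**Proof of Theorem 2.** Choose $\lambda$ with $\rho<\lambda<2\tau^2$. Since $\epsilon\sqrt{2\lambda}<2\eta$, there are fixed multiples $H>H'>\epsilon$ of $\epsilon$ with $H\sqrt{2\lambda}<2\eta$. Choose $\delta\in(0,1/7)$ with $(1-7\delta)\lambda>\rho$.

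Put $\chi(v)=\sqrt{\min\{v,1\}+\gamma}$, with $\gamma>0$ so small that $H(\chi(1)-\chi(0))>H'$. Then $\chi(v+h)-\chi(v)\le\sqrt h$ for all $h\ge0$, and $\chi$ is $1/(2\sqrt\gamma)$-Lipschitz. Let $\pi$ be the law of $\Phi(Z)$, where
$$\Phi(z)_{li}=\frac H{\sqrt n}\,\chi\Big(\frac{z_{li}}{\ln b}\Big).$$

Take $t=\lambda n\ln b$ and $q=2e^{-(1-7\delta)t}$. Define $U,U'\ge0$ as in the previous proof. Their squared Euclidean norms are at most $H^2t/(n\ln b)=H^2\lambda$. Including the contributions of $w$ and $w'$, two closed sets of measure at least $q$ are at distance at most
$$H\sqrt{2\lambda}+\frac{H\sqrt\lambda}{\delta\sqrt{\gamma\ln b}}.$$
This is less than $2\eta$ for large $b$, independently of $n$. So condition (i) holds.

For (ii), an action is again within $\epsilon$ of at most one grid point. The observations assigned to that grid point form a product $W_{j_1}\times\dots\times W_{j_n}$. Call row $l$ exceptional if its distance to $W_{j_l}$ is at most $H'/\sqrt n$. By Lemma 8, this has probability $\beta_b\to0$, independently of $n$.

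Squared distances add over rows. Accuracy therefore requires a fraction at least $1-(\epsilon/H')^2$ of the rows to be exceptional. By Markov's inequality, this has probability at most $\beta_b/(1-(\epsilon/H')^2)$.

Finally, $2qN^\rho\le4b^{\rho-(1-7\delta)\lambda}\to0$, uniformly in $n$. Apply Lemma 5. ∎

We also need a cruder bound that is uniform in $\tau$.

**Lemma 9.** *In the Euclidean norm, $F_{\rm pix}$ is $(Q,\ 6QN^{-\tau/8}+2N^{-1/4})$-hard for every $Q\ge1$.*

*Proof.* Put $\sigma=4\epsilon/\ln N$, $X_i=\sigma\min\{Z_i,\ln N\}$ and $q=3e^{-\eta/(2\sigma)}=3N^{-\tau/8}$. Suppose closed sets $A,A'$ each have probability at least $q$ and are at distance $D$.

The function $G=\operatorname{dist}(X,A)$ is bounded and $\sigma$-Lipschitz in $Z$. Lemma 6, applied to $\pm G/(2\sigma)$ with $L=\theta=1/2$, gives
$$q\,e^{\mathbb EG/(2\sigma)}\le e,\qquad q\,e^{(D-\mathbb EG)/(2\sigma)}\le e.$$
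Multiplying these yields $D\le4\sigma\ln(e/q)<2\eta$.

For fixed $j$, we have $X_j\le\epsilon$ except with probability $N^{-1/4}$. Some coordinate exceeds $3\epsilon$ except with probability at most $e^{-N^{1/4}}\le N^{-1/4}$. When both events hold, $\operatorname{dist}(X,W_j)>\epsilon$. Apply Lemma 5. ∎

### A.3 Upper Bounds

We first store auxiliary distance functions in a single energy without changing its minimizers.

**Lemma 10.** *Let $F$ be a target and let $C_1,\dots,C_M\subseteq\mathbb R^m$. There are points $y_1,\dots,y_M\in\mathbb R^n$ and an energy $g$, 1-Lipschitz for the norm $\max\{\|x\|,\|y\|_\infty\}$, such that $\arg\min_yg(x,y)=F(x)$ and*
$$g(x,y_i)=2\epsilon+\min\{\operatorname{dist}(x,C_i),2\epsilon\}.$$
*Every minimizer of an $\eta$-approximation of $g$ is $2\eta$-accurate.*

*Proof.* Choose the $y_i$ at mutual $\ell_\infty$ distance at least $2\epsilon$, and at distance at least $4\epsilon$ from $[0,1]^n$. Put $f_i=\min\{\operatorname{dist}(\cdot,C_i),2\epsilon\}$ and
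$$g(x,y)=\min\Big\{d(x,y),\ 2\epsilon+\min_i\max\{f_i(x),\|y-y_i\|_\infty\}\Big\}.$$
This function is 1-Lipschitz. At $y_i$, the $i$-th term equals $2\epsilon+f_i(x)\le4\epsilon$, while $d$ and all other terms are at least $4\epsilon$. This proves the formula.

We have $g\ge0$, and its zero set is $\mathcal G_F$. A minimizer $\hat y$ of an $\eta$-approximation satisfies $g(x,\hat y)\le2\eta<2\epsilon$. Hence $d(x,\hat y)=g(x,\hat y)\le2\eta$. ∎

We call $\tilde g(x,y_i)-2\epsilon$ the *reading* of $C_i$. It is within $\eta$ of $f_i(x)$.

Arrange the $N$ action cells as the leaves of a tree with all leaves at depth $k$ and at most $B=\lceil N^{1/k}\rceil$ children per node. For a node $v$, let $A_v$ be the set of $x$ for which $F(x)$ meets a cell below $v$. This set is closed, because the graph is closed and the cells are compact.

Write $d_v(x)=\operatorname{dist}(x,A_v)$. At the root, $d_v=0$. At an internal node, $d_v$ is the minimum of $d_j$ over its children $j$. If a leaf has $d_v(x)\le\epsilon$, the center of its cell is $\epsilon$-accurate.

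**Proof of Theorem 3(a).** Apply Lemma 10 to the sets $A_v$. Starting at the root, repeatedly move to the child with the smallest reading. Suppose the current node, at depth $h<k$, has $d_v(x)\le2h\eta$. The chosen child $j$ then satisfies
$$\min\{d_j(x),2\epsilon\}\le2(h+1)\eta\le\epsilon,$$
so $d_j(x)\le2(h+1)\eta$. After at most $kB$ queries, we reach a leaf with $d_v(x)\le\epsilon$. ∎

The Euclidean improvement rests on a variance calculation similar to the one behind Jung's theorem. From now on, $s=\sqrt2\,\eta$.

**Lemma 11.** *Let $x_0,\dots,x_\ell$ and $a_0,\dots,a_\ell$ be points of a Euclidean space, with $\ell\ge1$. Suppose that $\|x_j-x_0\|\le2\eta$ and $\|a_j-x_j\|\le r$ for all $j$, and that $\|a_i-x_j\|\ge R\ge0$ for $i\ne j$. Then*
$$(1-1/\ell)R^2\le(r+s)^2+s^2.$$

*Proof.* Let $\bar x$ be the mean of $x_1,\dots,x_\ell$. Put $V=\frac1\ell\sum_{j\ge1}\|x_j-\bar x\|^2$ and $D=\|x_0-\bar x\|$. For every point $a$,
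$$\frac1\ell\sum_{j\ge1}\|a-x_j\|^2=\|a-\bar x\|^2+V.\tag{3}$$
Taking $a=x_0$ gives $D^2+V\le2s^2$.

If $V\le s^2$, choose $i\ge1$ with $\|x_i-\bar x\|\le s$ and take $a=a_i$ in (3). The left side is at least $(1-1/\ell)R^2$, and the right side is at most $(r+s)^2+s^2$.

If $V>s^2$, then $D<s$. Taking $a=a_0$ gives
$$R^2\le(r+D)^2+V\le r^2+2rs+2s^2=(r+s)^2+s^2.\qquad∎$$

**Proof of Theorem 3(b).**

*Radii.* Let $r_0=0$ and $r_{h+1}=r_h+s+\frac s{2(h+1)}$. Since $r_h+s\ge(h+1)s$, squaring gives $r_{h+1}^2>(r_h+s)^2+s^2$. Choose an integer $\ell$, depending only on $k$, such that
$$(1-1/\ell)r_{h+1}^2>(r_h+s)^2+s^2\qquad(0\le h<k).\tag{4}$$
The hypothesis on $k$ gives
$$r_k+2\eta\le s\Big(k+\frac{1+\ln k}2+\sqrt2\Big)\le\epsilon.\tag{5}$$

*Matches.* For each set $T$ of $\ell+1$ children of a node at depth $h$, and each $j\in T$, define the closed set
$$C_{T,j}=\{x':\ d_j(x')\le r_h,\ \ d_i(x')\ge r_{h+1}\text{ for all }i\in T\setminus\{j\}\}.$$
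Apply Lemma 10 to all these sets and all the $A_v$. A *match* on $T$ queries the sets $C_{T,j}$ for $j\in T$. Its *loser* is the $j$ with the largest reading, with ties broken by a fixed order. Since $x$ and $\tilde g$ are fixed, the loser depends only on $T$.

We claim that if $i$ loses and $d_i(x)\le r_h$, then another member $j$ of $T$ has $d_j(x)<r_{h+1}$.

Suppose not. Then $x\in C_{T,i}$, so the reading of $i$ is at most $\eta$. As $i$ loses, every reading in the match is at most $\eta$. Since $2\eta<2\epsilon$, each $C_{T,j}$ contains a point $x_j$ within $2\eta$ of $x$, and we take $x_i=x$. Choose $a_j\in A_j$ within $r_h$ of $x_j$. With $i$ in the role of index 0, these points satisfy the hypotheses of Lemma 11 for $r=r_h$ and $R=r_{h+1}$. This contradicts (4) and proves the claim.

*Shortlists.* To process a node, let $U$ be its set of children. Repeat the following while $|U|>\ell$, for at most $J=\lceil(\ell+1)\ln(3kN)\rceil$ rounds:

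1. Choose a uniformly random $\ell$-subset $P\subseteq U$, and move it from $U$ to the shortlist.
2. For each remaining $j\in U$, play the match on $P\cup\{j\}$. Delete $j$ if it loses.

If $|U|\le\ell$ at the end, add $U$ to the shortlist and call the run *complete*. Otherwise discard $U$.

In a round, take $j$ uniformly among the non-pivots. Conditional on the set $P\cup\{j\}$, the element $j$ is uniform in it, so it loses with probability $1/(\ell+1)$. Each round thus multiplies the expectation of $|U|\,\mathbf 1\{|U|>\ell\}$ by at most $1-1/(\ell+1)$. The run is incomplete with probability at most $Ne^{-J/(\ell+1)}\le1/(3k)$.

Call a node $v$ at depth $h$ *good* if $d_v(x)\le r_h$. A complete run at a good node shortlists a good child. Indeed, some child $i$ has $d_i(x)\le r_h$. Either $i$ is shortlisted, or it was deleted after losing a match. In the latter case, the claim shows that one of that match's pivots is good.

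*The search.* Process the root and, recursively, all shortlisted internal nodes. Then query $A_v$ for every shortlisted leaf, and output the center of the cell with the smallest reading.

The root is good. Follow one good node at each depth and take a union bound over these $k$ runs. With probability at least $2/3$, a good leaf is shortlisted. The selected leaf then has $d_v(x)\le r_k+2\eta\le\epsilon$ by (5).

Each shortlist has at most $\ell(J+1)=O_k(\ln N)$ members. Thus $O_k(\ln^{k-1}N)$ nodes are processed, each with at most $(\ell+1)JB$ queries. The final step takes $O_k(\ln^kN)$ queries. The total is $O_k(N^{1/k}\ln^kN)$. ∎

### A.4 Proof of Corollary 4

(a) Let $k=\lfloor1/(2\tau)\rfloor$. Theorem 3(a) gives the upper bound. As $p\to\infty$, the number $K_p$ decreases to $1/(2\tau)\in[k,k+1)$. Eventually $\lfloor K_p\rfloor=k$ and $\{K_p\}$ is bounded away from 1. Hence $\kappa_p\to k$, and Theorem 1 gives the lower bound.

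(b) The lower bound follows from Theorem 1 and $\kappa_2\le K_2=K$. For the upper bound, apply Theorem 3(b) with $k=\lfloor K-\frac12\ln K-2\rfloor\ge1$.

(c) Let $k=\lceil3\ln N/\ln Q\rceil\le4\ln N/\ln Q$. The assumed bound on $\tau$ gives $2k\tau\le1$. For large $N$, we have $k\le\sqrt Q$ and $\lceil N^{1/k}\rceil\le\lceil Q^{1/3}\rceil\le\sqrt Q$. Theorem 3(a) gives $Q_{\rm any}\le Q$.

Conversely, if $Q_{\rm euc}\le Q$, then Lemma 9 gives $6QN^{-\tau/8}+2N^{-1/4}\ge2/3$. For large $N$, this implies $N^{\tau/8}\le12Q\le Q^2$. Taking logarithms finishes the proof. ∎

## B Limitations

The perturbations are worst-case uniform errors, as in [1, Thm. 2]. We do not claim that training produces them. The hard observations lie near many decision boundaries, so the lower bounds need not apply to data with a large margin.

The optimizer sees the observation only through the energy. A method that also passes it to a separate proposal network falls outside the model.

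The upper bounds count queries and do not control network size or training cost. Their energies store auxiliary distances at points outside the action cube, and their accuracy is measured by the distance $d$ of Sec. 2.
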